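# Nearly Optimal Rates for Empirical State-Action Frequencies in Uniformly Communicating Markov Decision Processes on General State Spaces

Claude

*Autonomous unpublished manuscript*

We study how fast the empirical state-action frequencies of a Markov decision process with Borel state and action spaces can be made to converge, uniformly over a countable class of bounded rewards. We assume no ergodicity, but we require that every one-step transition law can be reached from every state in expected time at most $D$. For each feasible frequency, we construct a policy whose error at time $t$ is bounded in terms of $t/D$ and a dimension of the convex hull of the class. In the worst case over processes, this bound is optimal up to a factor $\log^3 t$ for every class, once one auxiliary observation is adjoined. A second bound, involving a sequential dimension, limits the distance to the feasible set under all policies. Above these bounds, the probability of an error $\varepsilon$ decays as $\exp(-c\varepsilon^2t/D)$. For classes of sets, the two worst-case errors vanish exactly when the Vapnik–Chervonenkis dimension and the Littlestone dimension, respectively, are finite.

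*Key words:* Markov decision processes; state-action frequencies; empirical processes; fat-shattering dimension; discrepancy

*MSC subject classification:* Primary: 90C40; secondary: 60F10, 68Q32

## 1. Introduction.

Mannor and Tsitsiklis [17] proved two theorems about finite, weakly communicating Markov decision processes (MDPs). First, each point of the frequency polytope can be *tracked*: some policy drives the empirical frequencies to it. Second, the frequencies are *confined*: they stay near the polytope under every policy. In both cases the error probability is exponentially small. The first problem that they left open is an extension to infinite spaces, for which they proposed strong ergodicity assumptions.

We extend both theorems to Borel spaces under a uniform communication assumption alone. Stationary policies may have many recurrent classes and may mix arbitrarily slowly. In an infinite space the notion of distance matters, so we measure errors uniformly over a countable class $\mathcal F$ of bounded rewards.

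Let $D$ be the communication time and put $n=t/D$. Let $d(\kappa)$ be the dimension at scale $\kappa$ of the symmetric convex hull of $\mathcal F$, as defined in §3. We show that every feasible frequency can be tracked with error

$$R(n)=\sup_{0<\kappa\le1}\min\Big\{\kappa,\ \sqrt{\kappa(1+d(\kappa))/n}\Big\},\tag{1}$$

up to a factor $\log^3t$. A lower bound of order $R(n)$ holds for every class after one auxiliary observation is adjoined. Confinement obeys the same formula as an upper bound, with a sequential dimension in place of $d$.

The following table shows two consequences. The entries are worst-case errors, sharp up to logarithmic factors, and they need no auxiliary observation.

| Class | $n$ independent samples | Tracking | Confinement |
|---|---|---|---|
| Half-spaces in $\mathbb R^k$, $k\ge2$ | $n^{-1/2}$ | $n^{-(k+1)/(3k+1)}$ | does not vanish |
| Unit ball of $C^\alpha([0,1]^k)$ | $n^{-\min\{1/2,\,\alpha/k\}}$ | $n^{-\min\{1/2,\,\alpha/(\alpha+k)\}}$ | same as tracking |

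Thus an MDP does not behave like $t/D$ independent samples. The exponent for half-planes is $3/7$, and the square-root rate requires twice the usual smoothness. Moreover, the two theorems of [17] hold for different classes of rewards.

One motivation comes from reinforcement learning with objectives that depend nonlinearly on the frequencies, such as imitation and exploration. Such problems are usually solved over expected frequencies, whereas performance is realized on one trajectory, and the two can differ (Santos et al. [20]). Our theorems bound the loss from passing to a single trajectory for every objective that is Lipschitz in the norm defined by $\mathcal F$.

Among related works, Altman and Shwartz [6] study limiting frequencies in countable MDPs. Cheung [12] steers vector rewards in finite communicating MDPs, with bounds that depend on the sizes of the spaces. Concentration and uniform limit theorems for a fixed chain are available under recurrence conditions (Glynn and Ormoneit [13], Levental [16]). Adams and Nobel [1] prove uniform convergence over Vapnik–Chervonenkis (VC) classes for every ergodic process, necessarily without a rate. Sequential dimensions characterize uniform laws for martingales (Rakhlin et al. [19], Alon et al. [4]), a setting in which the decision maker has no state to navigate.

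The main new step is in the tracking theorem. Restarting a stationary policy at regular intervals gives the bound $n^{-1/3}$ for VC classes. To do better, we use the fact that a reward whose sums fluctuate strongly must have long memory, and can therefore be influenced through the choice of restart state. We show that this influence outweighs the noise simultaneously for all rewards in the convex hull. A dyadic feedback rule then converts that statement into a policy.

The model is described in §2 and the dimensions in §3. Tracking is treated in §4 and confinement in §5. Lower bounds and examples are in §6, and open questions are in §7. Several lemmas are proved in the appendix.

## 2. The model.

The state space $\mathcal S$ and the action space $\mathcal A$ are Borel spaces, and $P(\cdot\mid s,a)$ is a Borel kernel. Policies are universally measurable and may use the whole history and private randomization. We write $e_\tau=(s_\tau,a_\tau,s_{\tau+1})$ and

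$$\hat q_t=\frac1t\sum_{\tau=1}^t\delta_{e_\tau}.$$

The *feasible set* $Q$ consists of the laws of triples $(s,a,s')$ under which $s'$ has conditional law $P(\cdot\mid s,a)$, and $s$ and $s'$ have the same marginal. For a finite MDP, this is the polytope of [17].

A measurable map assigns to each transition $e_\tau$ an *observation* $x_\tau$ in a Borel space $\mathcal X$. This map may be the identity. We regard functions on $\mathcal X$ also as functions of transitions.

Let $\mathcal F$ be a countable class of measurable functions from $\mathcal X$ to $[-1,1]$, and let $K$ be the convex hull of $\mathcal F\cup-\mathcal F$. For a signed measure or linear functional $\mu$, define

$$\|\mu\|=\sup_{f\in\mathcal F}|\mu f|=\sup_{f\in K}\mu f,\qquad \|\mu-Q\|=\inf_{q\in Q}\|\mu-q\|.$$

For bounded measurable $u$, let $g(u)=\sup_{q\in Q}qu$. We use completed probability spaces, and outer probabilities for $\|\hat q_t-Q\|$. Unless stated otherwise, $c$ and $C$ are positive universal constants that may change from line to line.

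DEFINITION 2.1. Let $D\ge1$. The MDP is *$D$-communicating* if, for every pair $(\tilde s,\tilde a)$ and every initial state, some policy and randomized stopping rule stop at a state with law $P(\cdot\mid\tilde s,\tilde a)$, after an expected number of transitions of at most $D$. The policy and the rule must depend measurably on these data. We call such a run a *trip*.

A finite or countable MDP is $D$-communicating if each state can be reached from each other state in expected time at most $D$. So is a finite weakly communicating MDP, for some $D$, once its transient states are deleted.

For a continuous example, let $\nu$ be a probability measure. Suppose that all transition laws are at most $\beta\nu$, and that at each state a measurably chosen action has law at least $\nu/\beta$. Rejection sampling then gives $D=\beta^2$.

The next two lemmas are proved in the appendix.

LEMMA 2.1. *In a $D$-communicating MDP, $Q$ is nonempty. For every measurable $u$ with $|u|\le1$, every policy, every initial state, and every bounded stopping time $\sigma$,*

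$$\mathbb E\sum_{\tau\le\sigma}\big(u(x_\tau)-g(u)\big)\le4D.$$

LEMMA 2.2. *Let $(\mathcal H_\tau)$ be a filtration. Let $W_\tau\in[0,6D]$ be $\mathcal H_\tau$-measurable, and let $X_\tau\in[-5,5]$ be $\mathcal H_{\tau+1}$-measurable. If $\mathbb E[X_\tau+W_{\tau+1}\mid\mathcal H_\tau]\le W_\tau$ for all $\tau$, then for $0\le\lambda\le1/(6D)$,*

$$\mathbb E\exp\Big(\lambda\sum_{\tau\le t}X_\tau\Big)\le(1+6\lambda D)\,e^{80\lambda^2Dt}.$$

## 3. Two dimensions of a reward class.

Let $d(\kappa)$ be the supremum of the integers $m$ for which there are points $x_1,\dots,x_m$ satisfying

$$\Big\|\sum_iw_i\delta_{x_i}\Big\|\ge\kappa\sum_i|w_i|,\qquad\forall\,w\in\mathbb R^m.\tag{2}$$

By separation, (2) says that the closure of $\{(f(x_i))_{i\le m}:f\in K\}$ contains $[-\kappa,\kappa]^m$. Since $K$ is convex and symmetric, $d(\kappa)$ bounds its fat-shattering dimension at margin $\kappa$. The packing theorem of Alon et al. [3] (see also Anthony and Bartlett [7], Chapter 12) therefore gives the following.

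LEMMA 3.1. *Let $0<\kappa\le2$. If the members of a subset of $2K$ pairwise differ by more than $\kappa$ somewhere on a fixed set of $m$ points, then the logarithm of their number is at most $C(1+d(\kappa/16))\log^2(4m/\kappa)$.*

Now consider a complete binary tree whose internal nodes carry labels $(x,w)\in\mathcal X\times\mathbb R$. A set $V\subseteq K$ *shatters* the tree at scale $\kappa$ if, for each path with signs $\sigma_i$ and labels $(x_i,w_i)$, some $f\in V$ satisfies $\sigma_i(f(x_i)-w_i)\ge\kappa$ for all $i$.

Let $\dim_\kappa V$ be the supremum of the depths of shattered trees, with $\dim_\kappa\emptyset=-1$. Put $d^*(\kappa)=\dim_\kappa K$. This is the sequential fat-shattering dimension of [19], where the following type of predictor also appears.

LEMMA 3.2. *For every finite nonempty $V\subseteq K$, there is a measurable $u_V:\mathcal X\to[-1,1]$ such that, for all $x$, both of the sets*

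$$V^+(x)=\{f\in V:f(x)>u_V(x)\},\qquad V^-(x)=\{f\in V:f(x)\le u_V(x)-2\kappa\}$$

*have smaller $\dim_\kappa$ than $V$.*

PROOF. Let $u_V(x)$ be the largest $y$ for which $\{f\in V:f(x)\ge y\}$ has the dimension of $V$. The claim for $V^+(x)$ follows. If $V^-(x)$ had full dimension, we could join two shattered trees under the root $(x,u_V(x)-\kappa)$ and obtain a deeper one. Finally, $u_V$ is measurable because it coincides with a member of $V$ on each set on which the ordering of the values $f(x)$, $f\in V$, is fixed. □

Define $R$ by (1), and define $R^*$ in the same way from $d^*$. The definition gives

$$R(n)\ge\min\{1,n^{-1/2}\},\qquad R(n)\le R(n')\le\sqrt{n/n'}\,R(n)\quad\text{for } n'\le n,\tag{3}$$

$$\kappa(1+d(\kappa))\le nR(n)^2\qquad\text{for } R(n)<\kappa\le1.\tag{4}$$

The same relations hold for $R^*$ and $d^*$.

## 4. Tracking a feasible frequency.

The policy in the next theorem depends on $P$, $q$, and $\mathcal F$, but not on $t$ or $\varepsilon$.

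THEOREM 4.1. *Suppose that the MDP is $D$-communicating. For every $q\in Q$, there is a policy under which, from every initial state,*

$$\mathbf P(\|\hat q_t-q\|\ge\varepsilon)\le e^{-c\varepsilon^2t/D},\qquad\forall\,t\ge2,\quad\forall\,\varepsilon\ge C\,R(t/D)\log^3t.$$

Most of the work goes into a bound in expectation for a given horizon.

PROPOSITION 4.1. *Under the same assumption, for every $q\in Q$ and $T\ge2$, there is a policy under which, from every initial state,*

$$\mathbb E\max_{t\le T}\,t\|\hat q_t-q\|\le C\,T\,R(T/D)\log^3T.$$

PROOF. Write $R=R(T/D)$ and $L=\log T$. The left-hand side never exceeds $2T$, so we may assume that $RL^3$ is below a small universal constant. By (3), $T$ is then large and $T>D$. Set

$$A=\frac{R^2T}{D},\qquad B=\frac{D}{RL^3},\qquad B'=\lceil10BL\rceil,\qquad\varepsilon_0=32R.$$

Then $A,B\ge1$, $B'\le T$, and $BA=RT/L^3$. Let $N$ be a power of two in $[2T/B,4T/B)$.

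For $\kappa\in[\varepsilon_0,2]$ and $m\le T^7$, Equation (4) shows that the bound in Lemma 3.1 is at most

$$H(\kappa)=C_1AL^2/\kappa,$$

where $C_1\ge2$ is universal. In this range, $L^2\le H(\kappa)\le T$.

*Blocks.* Let $z$ be the state marginal of $q$. A *block* is a run of the stationary policy given by the conditional law of $a$ given $s$ under $q$. Its length is an independent geometric variable on $\{1,2,\dots\}$ with mean $B$. If the block starts from $z$, each of its transitions has law $q$.

For bounded measurable $u$, write $\bar u=u-qu$. Let $Y(u)$ be the sum of $\bar u$ over a block, and let $h_u(s)$ be the mean of $Y(u)$ when the block starts at $s$. Then $\int h_u\,dz=0$. Expanding the square gives

$$\begin{aligned}\mathbb E_zY(u)^2&=B\int\bar u^2\,dq+2(B-1)\int\bar u(s,a,s')\,h_u(s')\,dq\\&\le B\|\bar u\|_\infty^2+2B\|\bar u\|_\infty\|h_u\|_1,\end{aligned}\tag{5}$$

where $\|\cdot\|_1$ is the norm of $L^1(z)$.

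The policy executes $N$ blocks and then acts arbitrarily. Before block $k$, it chooses a function $w_k$ on $\mathcal S$ with $|w_k|\le1/2$, depending on the earlier blocks.

Since $z$ is a mixture of transition laws, a trip can produce a candidate state $s$ with law $z$, independently of the past. The policy accepts the candidate with probability $\frac12(1+w_k(s)-\int w_k\,dz)$, and otherwise makes another trip. Block $k$ starts from the accepted state.

The expected travel time per block is at most $2D$. The accepted state has density at most $2$ with respect to $z$. The conditional mean of the block sum $Y_k(u)$ is $(Uw_k)(u)$, where

$$(Uw)(u)=\int w\,h_u\,dz.$$

For an interval $I$ of block indices, put $M_I=\sum_{k\in I}(Y_k-Uw_k)$. The intervals $(i2^\ell,(i+1)2^\ell]\subseteq(0,N]$ are called *dyadic*, of level $\ell$. Let

$$\delta=\frac1{4(1+\log_2N)},\qquad\Lambda=C_2RTL^2,$$

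with $C_2$ a large universal constant. The following lemma is proved after the proposition.

LEMMA 4.1. *However the functions $w_k$ are chosen, with probability at least $1-C/T$,*

$$M_I(f)\le\Lambda+\delta|I|\,\|h_f\|_1\qquad\text{for all } f\in K \text{ and all dyadic } I.\tag{6}$$

*The feedback rule.* Balls of $L^\infty(z)$ are weak-star compact, so the minimax theorem gives

$$\min_{\|\alpha\|_\infty\le\delta|I|}\|M_I-U\alpha\|=\sup_{f\in K}\big(M_I(f)-\delta|I|\,\|h_f\|_1\big).$$

When a dyadic interval $I$ has been completed, choose a minimizer $\alpha_I$ by measurable selection. If $I$ has halves $I'$ and $I''$, put

$$\gamma_I=\alpha_I-\alpha_{I'}-\alpha_{I''}.$$

If $I$ is a singleton, put $\gamma_I=\alpha_I$. In both cases, $\|\gamma_I\|_\infty\le2\delta|I|$.

We spread the correction $-\gamma_I$ evenly over the $|I|$ blocks that follow $I$. That is, $w_k$ is the sum of $-\gamma_I/|I|$ over the dyadic intervals $I$ with $k\in I+|I|$. There is at most one such interval per level, so $|w_k|\le1/2$. This use of differences across scales is modeled on the equivalence of the $K$- and $J$-methods of interpolation (Bergh and Löfström [9]).

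Suppose that (6) holds. Then $\|M_I-U\alpha_I\|\le\Lambda$ for all dyadic $I$. Since $M_I=M_{I'}+M_{I''}$, it follows that $\|U\gamma_I\|\le3\Lambda$. For singletons, we use instead $\|U\gamma_I\|\le2B\delta\le\Lambda$.

Fix $i\le N$, and let $\Gamma$ be the sum of $\gamma_I$ over all dyadic $I\subseteq(0,i]$. By telescoping, $\Gamma$ is the sum of $\alpha_I$ over the maximal such intervals. These partition $(0,i]$, so

$$\|M_{(0,i]}-U\Gamma\|\le(1+\log_2N)\Lambda.$$

Moreover, $\Gamma+\sum_{k\le i}w_k$ is the part of the corrections that has not yet been applied. It contains a fraction of at most one $\gamma_I$ per level. Hence

$$\Big\|\sum_{k\le i}Y_k\Big\|=\Big\|M_{(0,i]}+U\sum_{k\le i}w_k\Big\|\le4(1+\log_2N)\Lambda\le CRTL^3.$$

*The remaining errors.* An unfinished block contributes at most $2B'$, unless some block is longer than $B'$. That has probability at most $NT^{-10}$. Trips contribute at most $4DN\le16RTL^3$ in expectation.

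By Chebyshev's inequality, the blocks have total length below $T$ with probability at most $4/N$. All exceptional events together contribute at most $2T(C/T+4/N)\le C+4B$ to the expectation. Each of these terms is at most $CRTL^3$. □

To prove Lemma 4.1 by chaining, we need approximations in the supremum norm, because of (5). Such approximations need not exist. The next lemma, proved in the appendix, provides a substitute.

LEMMA 4.2. (a) *Let $\kappa\in[\varepsilon_0,1]$. Every $K'\subseteq K$ has a subset of at most $e^{H(\kappa)}$ functions such that each $f\in K'$ satisfies $q(|f-f'|>\kappa)\le T^{-5}$ for some $f'$ in the subset.*

(b) *With probability at least $1-C/T$, all $N$ blocks have length at most $B'$ and the following holds. For every $\kappa\in[\varepsilon_0,2]$ of the form $3\cdot2^{-i}$, and every $u\in2K$ with $q(|u|>\kappa)\le2T^{-5}$, at most $4H(\kappa)$ blocks contain a transition at which $|u|>3\kappa$.*

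PROOF OF LEMMA 4.1. Fix $I$, and put

$$\rho=\frac{\Lambda}{\delta|I|},\qquad K_\rho=\{f\in K:\|h_f\|_1\le\rho\}.$$

It suffices to prove that $M_I\le\Lambda$ on $K_\rho$. Indeed, for $f\in K\setminus K_\rho$, we can apply this bound to $\rho f/\|h_f\|_1$.

Let $\kappa_j=2^{-j}$, and choose $J\le CL$ with $\kappa_J\in[\varepsilon_0,2\varepsilon_0)$. For $f\in K_\rho$ and $1\le j\le J$, let $f_j\in K_\rho$ be the approximation at scale $\kappa_j$ from Lemma 4.2(a). Put $f_0=0$ and $f_{J+1}=f$.

The differences $u_j=f_j-f_{j-1}$ lie in $2K$ and satisfy $q(|u_j|>3\kappa_j)\le2T^{-5}$. Let $v_j$ be $u_j$ clipped to $[-9\kappa_j,9\kappa_j]$. Then $q|u_j-v_j|\le4T^{-5}$, and

$$f=\sum_{j\le J+1}(u_j-v_j)+v_{J+1}+\sum_{j\le J}v_j.$$

We bound $M_I$ on each of the three parts, on the event of Lemma 4.2(b).

For the first part, let $\kappa=3\kappa_i\le2$ with $i\le j$. At most $4H(\kappa)$ blocks have $\max|u_j|\in(3\kappa,6\kappa]$. The sum of $|u_j-v_j|$ over such a block is at most $6\kappa B'$. Summing over $\kappa$ gives at most $CBAL^4$. The centering terms and conditional means add at most $1$, since $q|u_j-v_j|\le4T^{-5}$. The first part therefore contributes at most $CBAL^5=CRTL^2$.

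The second part contributes at most $C\varepsilon_0NB'\le CRTL$.

For the third part, let $j\le J$. Then

$$\|h_{v_j}\|_1\le\|h_{u_j}\|_1+2B\,q|u_j-v_j|\le2\rho+1.$$

By (5) and the bound on the starting density, the conditional second moment of $Y_k(v_j)$ is at most $CB\kappa_j(\rho+1)$.

Replace $Y_k(v_j)$ by zero when block $k$ is longer than $B'$. This changes the sum of the conditional means by at most $1$, and it bounds the increments by $C\kappa_jB'$. There are at most $e^{2H(\kappa_j)}$ possible functions $v_j$. Bernstein's inequality for martingales shows that, except with probability $2e^{-H(\kappa_j)}$, all of them satisfy

$$|M_I(v_j)|\le C\sqrt{|I|B(\rho+1)\kappa_jH(\kappa_j)}+CB'\kappa_jH(\kappa_j).$$

These failure probabilities sum to at most $C/T$ over $I$ and $j$.

We have $\kappa_jH(\kappa_j)=C_1AL^2$, $|I|\rho\le C\Lambda L$, and $|I|B\le4T$. Adding the three parts, we obtain

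$$\sup_{f\in K_\rho}M_I(f)\le C\Big(\sqrt{\Lambda BAL^5}+L^2\sqrt{TA}+RTL^2\Big)\le C\big(1+\sqrt{C_2}\big)RTL^2.$$

This is at most $\Lambda$ when $C_2$ is large. □

PROOF OF THEOREM 4.1. We show that a policy that nearly minimizes the expectation in Proposition 4.1 automatically has Gaussian tails. For any sequence of $T$ triples, let

$$F(e_1,\dots,e_T)=\max_{0\le t\le T}\Big\|\sum_{\tau\le t}(\delta_{e_\tau}-q)\Big\|.$$

Given $e_1,\dots,e_{\tau-1}$ and an arbitrary state $s$, let $V_\tau(s)$ be the infimum of $\mathbb EF$ when the remaining transitions are generated from $s$. Put $m_\tau=\inf_sV_\tau(s)$. Then $m_{T+1}=F$, and Proposition 4.1 bounds $m_1$.

Inserting or deleting one triple changes $F$ by at most $2$. Using the same continuation for $V_\tau(s)$ and $V_{\tau+1}(s)$, we obtain $|m_{\tau+1}-m_\tau|\le4$.

A policy started at $s$ can also imitate one started at $\tilde s$. It draws the first action $\tilde a$, makes a trip to $P(\cdot\mid\tilde s,\tilde a)$, and continues as if that transition had occurred. Thus $V_\tau(s)\le V_\tau(\tilde s)+2D+4$, and

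$$W_\tau:=V_\tau(s_\tau)-m_\tau\in[0,6D].$$

Choose each action within $1/T$ of the infimum in the Bellman equation. Universally measurable choices exist (Bertsekas and Shreve [10], Chapters 7 and 8). Lemma 2.2 applies to $X_\tau=m_{\tau+1}-m_\tau-1/T$ and gives

$$\mathbb Ee^{\lambda F}\le\exp\big(\lambda(m_1+1+6D)+80\lambda^2DT\big).\tag{7}$$

Use these policies successively, for $T=2,4,8,\dots$. For $t<D$, the theorem is vacuous by (3), so let $t\ge D$. The periods that meet the first $t$ steps have total length at most $2t$. By (3), their terms $m_1+1+6D$ sum to at most $CtR(t/D)\log^3t$, which we may assume is at most $\varepsilon t/2$.

The sum of their costs $F$ bounds $t\|\hat q_t-q\|$. Since (7) holds from every state,

$$\mathbf P(\|\hat q_t-q\|\ge\varepsilon)\le\exp\big(-\lambda\varepsilon t/2+160\lambda^2Dt\big).$$

Only $\varepsilon\le2$ matters, and we take $\lambda=\varepsilon/(640D)$. □

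## 5. Confinement under every policy.

THEOREM 5.1. *Suppose that the MDP is $D$-communicating. Under every policy and from every initial state,*

$$\mathbf P(\|\hat q_t-Q\|\ge\varepsilon)\le4e^{-c\varepsilon^2t/D},\qquad\forall\,t\ge2,\quad\forall\,\varepsilon\ge C\,R^*(t/D)\log^{3/2}t.$$

PROOF. We construct an observer who searches for a reward $f$ whose empirical mean exceeds $g(f)$. If such a reward exists, the observer earns almost as much. On the other hand, Lemma 2.1 prevents an observer who changes slowly from earning much.

The construction combines experts indexed by their mistakes (Ben-David et al. [8], Rakhlin et al. [19]), hierarchical exponential weights (Cesa-Bianchi and Lugosi [11]), and slowly changing weights (Kalai and Vempala [14]). It uses the following lemma, proved in the appendix.

LEMMA 5.1. *If $d^*(\kappa)<\infty$, then $\|\mu-Q\|\le\sup_{f\in K}(\mu f-g(f))+5\kappa$ for every probability measure $\mu$.*

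Write $R=R^*(t/D)$ and $L=\log t$. We may assume that $\varepsilon\le2$, so that $RL^{3/2}$ is small and $t$ is large. Let $\kappa_j=2^{-j}$, and choose $J\le CL$ with $\kappa_J\in[300R\sqrt L,600R\sqrt L)$. For $1\le j\le J$, put

$$d_j=d^*(\kappa_j),\qquad\eta_j=\frac{R\sqrt L}{D\kappa_j}.$$

By (4) and the choice of $J$,

$$1+d_j\le\frac{R^2t}{D\kappa_j},\qquad\sum_j\eta_j\le\frac1{150D}.\tag{8}$$

Rational convex combinations are uniformly dense in $K$. By Lemma 5.1 and monotone convergence, it is enough to bound the probability of

$$E=\Big\{\max_{f\in K_0}\big(\hat q_tf-g(f)\big)>3\varepsilon/4\Big\}$$

uniformly over finite sets $K_0\subseteq K$.

*Experts.* At level $j$, let $u_V$ be the predictor of Lemma 3.2 at scale $\kappa_j$. For each nonempty $V\subseteq K_0$, choose $q_V\in Q$ with $q_Vu_V\ge g(u_V)-\kappa_j$. Draw a list of $t^2$ independent observations from $q_V$. These lists are independent of each other and of the trajectory.

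An *expert* at level $j$ has a constant $r\in\kappa_j\mathbb Z\cap[-1,1]$ and a set $V$, initially $K_0$. After each time $\tau=0,\dots,t$, it executes a prescribed finite string of instructions. An instruction replaces $V$ by one of the following:

- $V^+(x_\tau)$ or $V^-(x_\tau)$;
- $V^-(x)$, where $x$ is a specified entry in the list of the current $V$.

An instruction is ignored if its result is undefined or empty. At time $\tau$, before executing its string, the expert earns

$$y_j=u_V(x_\tau)-\max\{r,g(u_V)\}\in[-2,2].$$

Define a prior $\pi_j$ on experts as follows. The constant $r$ is uniform and the strings are independent. A string has length $k$ with probability $(1-1/t)t^{-k}$, and its instructions are uniform among the $t^2+2$ possibilities. An expert with at most $d_j$ instructions in total then satisfies

$$\log(1/\pi_j)\le C(1+d_j)L.\tag{9}$$

A *branch* $b=(b_1,\dots,b_J)$ consists of one expert per level. Put $y_0=0$, and call the branch *inconsistent* at time $\tau$ if $|y_j-y_{j-1}|>18\kappa_j$ for some $j$. Its payoff $y$ is $y_J$, reduced by $1$ if it is inconsistent. Thus $y\in[-3,2]$, and a consistent branch has $|y-y_{j-1}|\le36\kappa_j$ for all $j$.

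*A potential.* Let $\Phi^J(b)$ be the cumulative payoff of $b$, and define recursively

$$\Phi^{j-1}(b_1,\dots,b_{j-1})=\frac1{\eta_j}\log\sum_{b_j}\pi_j(b_j)\exp\big(\eta_j\Phi^j(b_1,\dots,b_j)\big).$$

The formula

$$p(b)=\prod_j\pi_j(b_j)\,e^{\eta_j(\Phi^j-\Phi^{j-1})}$$

defines a probability on branches. Write $\Phi_\tau$ and $p_\tau$ for $\Phi^0$ and $p$ just before time $\tau$. In particular, $\Phi_1=0$.

*The potential grows slowly.* Condition on the lists. Add $\theta y$ to the cumulative payoffs, and let $\theta$ increase from $0$ to $1$. Differentiation gives

$$\frac{d\Phi^j}{d\theta}=\mu_j:=\mathbb E_p[y\mid b_1,\dots,b_j],\qquad\frac{d\log p}{d\theta}=\sum_j\eta_j(\mu_j-\mu_{j-1}).$$

By (8), no probability changes by more than a factor of $2$. Let $\beta$ be the $p_\tau$-probability of inconsistency. Since $y_{j-1}$ is determined by $b_1,\dots,b_{j-1}$,

$$\mathbb E_p|\mu_j-\mu_{j-1}|\le2\,\mathbb E_p|y-y_{j-1}|\le72\kappa_j+20\beta.$$

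Put $\omega=\sum_j\eta_j(72\kappa_j+20\beta)$. Integrating over $\theta$, we obtain

$$\sum_b|p_{\tau+1}(b)-p_\tau(b)|\le\omega,\qquad\Phi_{\tau+1}-\Phi_\tau\le\mathbb E_{p_\tau}y_J-\beta+3\omega.\tag{10}$$

Let $\mathcal H_\tau$ be the history up to $s_\tau$. For a predictor $u$, define the Snell envelope

$$W_\tau(u)=\operatorname*{ess\,sup}_{\tau\le\sigma\le t+1}\ \mathbb E\Big[\sum_{k=\tau}^{\sigma-1}\big(u(x_k)-g(u)\big)\,\Big|\,\mathcal H_\tau\Big],$$

where $\sigma$ ranges over stopping times. By Lemma 2.1, it lies in $[0,4D]$. It also satisfies

$$\mathbb E\big[u(x_\tau)-g(u)+W_{\tau+1}(u)\mid\mathcal H_\tau\big]\le W_\tau(u).$$

Let $W_\tau$ be the $p_\tau$-average of $W_\tau(u)$, where $u$ is the predictor used by $b_J$ at time $\tau$. The change of weights alters this average by at most $4D\omega$. The strings executed after time $\tau$ do not affect earlier payoffs, so they have their prior law under $p_{\tau+1}$. Changes of predictor therefore alter the average by at most $4D/t$.

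By (8), $7D\omega\le504JR\sqrt L+\beta$. Also, $D/t\le R^2$. Together with (10), these bounds give

$$\mathbb E[\Phi_{\tau+1}-\Phi_\tau+W_{\tau+1}\mid\mathcal H_\tau]\le W_\tau+C_3RL^{3/2}.$$

We may assume that $C_3RL^{3/2}\le\varepsilon/4$. Apply Lemma 2.2 to $X_\tau=\Phi_{\tau+1}-\Phi_\tau-\varepsilon/4$, with $\lambda=\varepsilon/(640D)$. This yields

$$\mathbf P(\Phi_{t+1}\ge\varepsilon t/2)\le2e^{-c\varepsilon^2t/D}.\tag{11}$$

*The potential detects $E$.* Now condition on a trajectory in $E$, and let $f$ attain the maximum. At level $j$, construct an expert as follows. Let $r$ be $g(f)$ rounded up to the grid. After each time $\tau$:

1. If $|f(x_\tau)-u_V(x_\tau)|>2\kappa_j$, call this a mistake, and pass to the set $V^\pm(x_\tau)$ that contains $f$.
2. While $g(u_V)>g(f)+4\kappa_j$, pass to $V^-(x)$ for a listed point $x$ with $u_V(x)-f(x)>2\kappa_j$.

Each instruction retains $f$ and lowers the dimension, so there are at most $d_j$ instructions.

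In step 2, we have $q_V(u_V-f)>3\kappa_j$. Each entry of the list is therefore suitable with probability at least $\kappa_j/2$. No list is used twice. The construction thus succeeds at all levels with probability at least $1-Jt\,e^{-\kappa_Jt^2/2}\ge1/2$.

At a time with no mistake at any level, $|y_j-(f(x_\tau)-g(f))|\le6\kappa_j$ for all $j\ge0$. The resulting branch is then consistent. There are at most $\sum_jd_j$ other times. By (8) and (9),

$$\begin{aligned}\Phi_{t+1}&\ge t\big(\hat q_tf-g(f)\big)-6\kappa_Jt-5\sum_jd_j-\sum_j\frac{C(1+d_j)L}{\eta_j}\\&\ge\tfrac34\varepsilon t-CRL^{3/2}t\ \ge\ \varepsilon t/2.\end{aligned}$$

Hence $\mathbf P(E)\le2\,\mathbf P(\Phi_{t+1}\ge\varepsilon t/2)$, and (11) completes the proof. □

## 6. Lower bounds and examples.

The lower bounds use a slowly moving chain that can be redirected, but only through a state whose use is visible to $\mathcal F$.

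THEOREM 6.1. *Suppose that $x_1,\dots,x_m$ satisfy (2), with $m\ge2$. Suppose also that some $f_0\in K$ vanishes at these points and has $f_0(x_0)=b>0$ at another point $x_0$. For every $D\ge1$, there are a finite $(D+1)$-communicating MDP and a $q\in Q$ such that, for all $t\ge CmD/\kappa$:*

(a) *every policy has $\mathbb E\|\hat q_t-q\|\ge cb\sqrt{\kappa mD/t}$;*

(b) *some stationary policy and initial state have $\mathbb E\|\hat q_t-Q\|\ge cb\sqrt{\kappa mD/t}$.*

PROOF. Put $B=D/\kappa$. The states are $0,\dots,m$, and a transition from $i$ produces the observation $x_i$. At $i\ge1$ there are two actions:

- *Run* draws a uniform state in $\{1,\dots,m\}$ with probability $1/B$, and otherwise stays at $i$.
- *Exit* moves to $0$.

At $0$, the decision maker names a state $j\ge1$ and moves there with probability $1/D$, staying at $0$ otherwise. Let $q$ be the stationary law obtained by always running.

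(a) During the first $t$ steps, let $N_i$ count the visits to $i$. For $i\ge1$, let $n_i$, $X_i$, and $Z_i$ count the runs at $i$, the exits from $i$, and the moves from $0$ to $i$. Denote their sums by $n$, $X$, and $Z$. Note that $X\le Z+1$ and $\mathbb EZ=\mathbb EN_0/D$.

Let $M_i$ be the martingale obtained by summing $\mathbf 1\{s_{\tau+1}=i\}-P(i\mid s_\tau,\text{run})$ over the run steps. Counting arrivals at $i$ gives

$$M_i=\frac{n_i-n/m}{B}+X_i-Z_i+\mathbf 1\{s_{t+1}=i\}-\mathbf 1\{s_1=i\}.\tag{12}$$

Put $\Delta=t\|\hat q_t-q\|/b$. Testing with $f_0$ gives $N_0\le\Delta$. Then (2) gives $\kappa\sum_{i\ge1}|N_i-t/m|\le2\Delta$. Hence $\sum_i|n_i-n/m|\le4\Delta/\kappa+2X$, and (12) yields

$$\mathbb E\sum_i|M_i|\le8\,\mathbb E\Delta/D+5.\tag{13}$$

We may assume that $\mathbb E\Delta\le t/20$, since otherwise (a) holds. Then $\mathbb E(t-n)\le t/4$, so $n\ge t/2$ with probability at least $1/2$.

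Each run adds at least $1/(2mB)$ to the predictable variance of $M_i$. Stop $M_i$ when this variance reaches $v=t/(4mB)\ge1$, or at time $t$. The stopped martingale has second moment at least $v/2$. By the Burkholder–Rosenthal inequality, its fourth moment is at most $Cv^2$. Hölder's inequality and optional stopping give

$$\mathbb E|M_i|\ge c\sqrt v.\tag{14}$$

Since $v$ is large, (13) and (14) imply that $\mathbb E\Delta\ge cDm\sqrt v$. This proves (a).

(b) Start at state $1$ and always run. Let $\hat p_i=N_i/t$. Equations (12) and (14) give

$$\kappa\,\mathbb E\sum_{i\ge1}|\hat p_i-1/m|\ge c\sqrt{\kappa mD/t}.$$

Take any $q'\in Q$, with state marginal $p$, and put $\delta=\|\hat q_t-q'\|/b$. As before, $p_0\le\delta$ and $\kappa\sum_{i\ge1}|\hat p_i-p_i|\le2\delta$.

In the stationary version of (12), the martingale and boundary terms vanish, and the total rates of exit and entry both equal $p_0/D$. It follows that

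$$\sum_{i\ge1}|p_i-1/m|\le2p_0/\kappa+3p_0.$$

Therefore $\kappa\sum_{i\ge1}|\hat p_i-1/m|\le7\delta$, which proves (b). □

We now consider worst-case errors over all $D$-communicating MDPs and observation maps. Let $\mathcal E_t(\mathcal F)$ be the worst-case value of $\mathbb E\|\hat q_t-q\|$ over $q\in Q$ and initial states, under the best policy. Let $\mathcal E^*_t(\mathcal F)$ be the worst-case value of $\mathbb E\|\hat q_t-Q\|$ over policies and initial states. From now on, $D\ge2$ and $t\ge CD$.

Let $\mathcal F^+$ be obtained by adjoining a new point to $\mathcal X$, extending the members of $\mathcal F$ by zero there, and adding the indicator of that point.

COROLLARY 6.1. *For every class $\mathcal F$ as in §2,*

$$c\,R(t/D)\le\mathcal E_t(\mathcal F^+)\le C\,R(t/D)\log^3t.$$

PROOF. Adjoining the point increases $d$ by at most one, so the upper bound follows from Theorem 4.1.

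Put $n=t/D$, and choose $\kappa$ attaining at least half the supremum in (1). Let $m=\min\{d(\kappa),\lfloor\kappa n/C\rfloor\}$. If $m\ge2$, apply Theorem 6.1 with $b=1$ and with $D-1$ in place of $D$.

Otherwise, $R(n)\le Cn^{-1/2}$. Take the run chain alone, with two states and $B=D/2$, and let exactly one state produce the new point. Equations (12) and (14) give an error of at least $cn^{-1/2}$. □

For a class of sets, the *Littlestone dimension* is the largest depth of a tree shattered by its indicators at scale $1/2$.

COROLLARY 6.2. *Let $\mathcal F$ be a countable class of indicator functions, and fix $D\ge2$.*

(a) *$\mathcal E_t(\mathcal F)\to0$ if and only if the VC dimension of $\mathcal F$ is finite.*

(b) *$\mathcal E^*_t(\mathcal F)\to0$ if and only if the Littlestone dimension of $\mathcal F$ is finite.*

PROOF. (a) If the VC dimension $v$ is finite, the standard Rademacher bound gives $\mathbb E\|\sum_{i\le m}\sigma_i\delta_{x_i}\|\le C\sqrt{(1+v)m}$ for independent random signs. Thus $d(\kappa)\le C(1+v)\kappa^{-2}$, and Theorem 4.1 applies.

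If it is infinite, a shattered set of $m+1$ points satisfies the hypotheses of Theorem 6.1 with $\kappa=1/2$ and $b=1$. Take $m$ proportional to $t/D$.

(b) Suppose that the Littlestone dimension $\ell$ is finite. On a tree of depth $m$, the values of $\mathcal F$ along paths are covered by $(m+1)^\ell$ predictable sequences [8, 19]. A tree shattered by $K$ must therefore satisfy $\kappa m\le C\sqrt{(1+\ell)m\log(m+1)}$. So $d^*$ grows at most polynomially in $1/\kappa$, and Theorem 5.1 applies.

Suppose that it is infinite. By a theorem of Shelah and Hodges (see Alon et al. [5]), there are arbitrarily long sequences of points $y_i$ and functions $F_j\in\mathcal F$ with $F_j(y_i)=\mathbf 1\{i\le j\}$.

Let $m=2^t-1$. The states are the nodes of a complete binary search tree with internal keys $1,\dots,m$. At key $k$, the action *toss* has two equally likely outcomes: move right and produce $y_{k+1}$, or move left and produce $y_{m+1+k}$. All other actions, including every action at a leaf, jump to a chosen node and produce $y_1$. This MDP is $1$-communicating.

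For $0\le j\le m$, the function

$$f_j=\tfrac14\big(F_{j+1}-F_1-F_{m+1+j}+F_{m+1}\big)\in K$$

has conditional mean zero under every action. Hence $g(f_j)=0$. After $t$ tosses from the root, there is a $j$ such that the right turns occurred exactly at the visited keys $k\le j$. For that $j$, the quantity $4t\,\hat q_tf_j$ is the number of right turns. Therefore $\mathbb E\|\hat q_t-Q\|\ge1/8$. □

COROLLARY 6.3. *Here all constants, including the one in $t\ge CD$, may depend on $k$ and $\alpha$.*

(a) *For the indicators of rational half-spaces in $\mathbb R^k$, $k\ge2$,*

$$c\,(D/t)^{\frac{k+1}{3k+1}}\le\mathcal E_t\le C\,(D/t)^{\frac{k+1}{3k+1}}\log^3t,\qquad\mathcal E_t^*\ge1/8.$$

(b) *For a countable uniformly dense subset of the unit ball of $C^\alpha([0,1]^k)$, both $\mathcal E_t$ and $\mathcal E_t^*$ lie between $c(D/t)^r$ and $C(D/t)^r\log^3t$, where $r=\min\{1/2,\alpha/(\alpha+k)\}$.*

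PROOF. (a) Matoušek [18] shows that any $m$ points admit signs with $\|\sum_i\sigma_i\delta_{x_i}\|\le Cm^{1/2-1/(2k)}$. Thus $d(\kappa)\le C\kappa^{-2k/(k+1)}$, and Theorem 4.1 gives the upper bound.

For the lower bound, we use a Fourier form of the discrepancy argument of Alexander [2]. Let the $x_i$ form a grid of spacing $h$ in the unit cube, and let $x_0=(3,0,\dots,0)$. Given $\mu=\sum_iw_i\delta_{x_i}$, put $\mu'=\mu-(\sum_iw_i)\delta_{x_0}$.

For each direction $\theta$, the function $r\mapsto\mu'\{x:x\cdot\theta\le r\}$ has bounded support and is bounded by $2\|\mu\|$. Plancherel's identity, integrated over $\theta$, gives

$$\int|\widehat{\mu'}(\xi)|^2\,|\xi|^{-k-1}\,d\xi\le C\|\mu\|^2.$$

Let $F$ be a sum of disjoint smooth bumps of width $h$, with $F(x_i)=\operatorname{sign}w_i$. Its Sobolev norm of order $(k+1)/2$ is at most $Ch^{-(k+1)/2}$. By the Cauchy–Schwarz inequality,

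$$\sum_i|w_i|=\mu'F\le Ch^{-(k+1)/2}\|\mu\|.$$

So (2) holds with $m$ of order $\kappa^{-2k/(k+1)}$. A half-space separates $x_0$ from the cube. Apply Theorem 6.1 with $\kappa$ a large multiple of $(D/t)^{(k+1)/(3k+1)}$. Finally, half-spaces contain arbitrarily long threshold sequences, so the preceding proof gives $\mathcal E_t^*\ge1/8$.

(b) The logarithm of the $\kappa$-packing number of the ball in the supremum norm is at most $C\kappa^{-k/\alpha}$ (Kolmogorov and Tikhomirov [15]). Either dimension being at least $m$ yields $2^m$ functions that are $\kappa$-separated. Hence both dimensions are at most $C\kappa^{-k/\alpha}$, and the upper bounds follow.

Disjoint bumps of height $\kappa$ give (2) with $m$ of order $\kappa^{-k/\alpha}$, using points in one half of the cube. Let $f_0$ be a fixed bump in the other half. Adding it to $\mathcal F$ does not change the norm. For $\alpha<k$, apply Theorem 6.1 with $\kappa$ a large multiple of $(D/t)^r$. For $\alpha\ge k$, apply it with $m=2$ and constant $\kappa$. □

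## 7. Conclusions and open questions.

Under a uniform bound on the communication time, tracking and confinement extend to general state spaces without ergodicity. Up to logarithms and one auxiliary observation, the worst-case tracking error is determined by the dimension of the convex hull of the reward class. Confinement requires a sequential condition, which is strictly stronger even for classes of sets.

Three questions remain. First, we do not know which logarithmic factors are necessary. Second, our upper bound for confinement uses $d^*$, whereas the lower bound in Theorem 6.1 uses $d$. These agree in order for smooth classes, but we have not determined the confinement rate for every class. Third, the tracking policy uses the transition law. It would be useful to know whether the same rate is attainable by a learner who can restart from $q$ but must estimate the functions $h_f$.

## Appendix

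PROOF OF LEMMA 2.1. By conditioning, we may assume that $\sigma\ge1$. Consider the transitions $e_2,\dots,e_\sigma$, followed by a trip to $P(\cdot\mid s_1,\tilde a)$, where $\tilde a$ is an independent copy of $a_1$.

This segment begins and ends with the same state law. Its expected transition counts therefore form a nonnegative multiple of an element of $Q$. Taking $\sigma=2$ shows that $Q$ is nonempty. In general, the expected sum of $u-g(u)$ over the segment is nonpositive. Adding $e_1$ and removing the trip changes it by at most $2+2D\le4D$. □

PROOF OF LEMMA 2.2. Since $e^x\le1+x+x^2$ for $|x|\le1$,

$$(1+\lambda W_{\tau+1})e^{\lambda X_\tau}\le1+\lambda(X_\tau+W_{\tau+1})+80\lambda^2D.$$

The conditional mean of the right-hand side is at most $(1+\lambda W_\tau)e^{80\lambda^2D}$. Iterating this inequality proves the lemma. □

PROOF OF LEMMA 4.2. (a) Take a maximal subset of $K'$ whose distinct members satisfy $q(|f-f'|>\kappa)>T^{-5}$. Suppose that it has more than $e^{H(\kappa)}$ members, and retain $\lfloor e^{H(\kappa)}\rfloor+1\le2e^T$ of them.

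A sample of $T^7$ points from $q$ fails to separate some pair with probability at most $4e^{2T}e^{-T^2}<1$. Some sample therefore separates all pairs, which contradicts the definition of $H$.

(b) Some block is longer than $B'$ with probability at most $NT^{-10}$. More than $T^3$ candidate states are used with probability at most $2N/T^3$.

Attach an imaginary block to each rejected candidate. Outside these two events, the executed blocks are among $T^3$ independent blocks started from $z$, each truncated at $B'\le T$ transitions.

Fix $\kappa$, and suppose that some $u$ violates the assertion for this independent sequence. Draw a second such sequence. With probability at least $1-2T^{-1}\ge1/2$, it contains no transition with $|u|>\kappa$.

On the at most $2T^4$ points of the two sequences, $2K$ has a $\kappa$-net of size at most $e^{H(\kappa)}$ in the supremum norm. Some member of the net then exceeds $2\kappa$ in absolute value in more than $4H(\kappa)$ blocks of the first sequence, and in none of the second.

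Exchange corresponding blocks of the two sequences by independent fair coins. This preserves the joint law. For a given member of the net, the pattern just described has probability at most $2^{-4H(\kappa)}$. A violation therefore has probability at most $2e^{H(\kappa)}2^{-4H(\kappa)}\le2e^{-L^2}$. Summing over $\kappa$ completes the proof. □

PROOF OF LEMMA 5.1. We use the classical double-limit argument. Suppose that the inequality fails. Choose $a$ and $b$ with $b-a>5\kappa$ and

$$\sup_{f\in K}\big(\mu f-g(f)\big)<a<b<\|\mu-Q\|.$$

By the minimax theorem, finitely many functions in $K$ admit a common $q\in Q$ with $(\mu-q)f<a$. Likewise, finitely many elements of $Q$ admit a common $f\in K$ with $(\mu-q)f>b$. Alternating these choices produces sequences with

$$(\mu-q_i)f_j>b\quad(i\le j),\qquad(\mu-q_i)f_j<a\quad(i>j).$$

Perform a binary search for a uniform $j\in\{1,\dots,2^m\}$. Its answers $\sigma_1,\dots,\sigma_m$ are independent signs, with $\sigma_k=1$ when the $k$th query $i_k$ is at most $j$. Since $\mathbb E|\sum_k\sigma_k|\le\sqrt m$ and $K$ is symmetric,

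$$\mathbb E\sup_{f\in K}\sum_k\sigma_k\,q_{i_k}f\ge\tfrac52\kappa m-\sqrt m.$$

Draw one observation $x_i$ from each $q_i$, independently of the signs. By Jensen's inequality, the same lower bound holds with $f(x_{i_k})$ in place of $q_{i_k}f$.

Now fix these observations and a finite subset of $K$, and put $d=d^*(\kappa)$. Run the predictor of Lemma 3.2, updating it only after errors larger than $2\kappa$. It makes at most $d$ such errors, and their times and signs determine one of at most $(2m+1)^d$ predictable sequences. By Azuma's inequality, the last expectation is at most

$$2\kappa m+2d+\sqrt{2md\log(2m+1)}.$$

This bound passes to $K$ by monotone convergence. For large $m$, it contradicts the lower bound. □
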